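# Exceptional constraint levels in the Lagrange multipliers theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrange multipliers theorem of Duc, Hoang and Nguyen for $n$ equality constraints assumes differentiability on sections of dimension $n+1$. For smaller sections, we determine how large the set of right-hand sides at which the rule fails can be. For continuous data on a separable normed space, this set is countable if the sections have dimension $n$, and lies on countably many Lipschitz curves if they have dimension $n-1\geqslant1$. Both bounds are attained. For sections of dimension $n-2\geqslant1$, we construct a problem in which the rule fails at a local solution for every right-hand side. We also treat discontinuous data, inequality constraints and saddle points.

*Keywords:* Lagrange multipliers theorem; Differentiability on sections; Exceptional set; Saddle point

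## 1. Introduction

Let $U$ be an open subset of a separable normed space $E$, and let $f:U\to\mathbb R$ and $g:U\to\mathbb R^n$. To each level $c$ in $\mathbb R^n$ we attach the problem

$$(P_c)\qquad \min f(x)\quad\text{s.t.}\quad g(x)=c .$$

Let $u$ be a local solution with $Dg(u)(E)=\mathbb R^n$. The multipliers rule asserts that $Df(u)$ is a linear combination of $Dg_1(u),\dots,Dg_n(u)$.

In [9], Halkin proved the rule for continuous data which are Fréchet differentiable at $u$ only. Fernández [8] showed that continuity cannot be omitted. Blot [3] and Yilmaz [16] weakened Halkin's assumptions, and Jourani and Silva [10] treated Gâteaux differentiable constraints under a calmness condition. In [7], extending the case $n=1$ of [1], Duc, Hoang and Nguyen used only differentiability on $(n+1)$-dimensional sections through $u$ and continuity of $g$ on $n$-dimensional flats.

When a multipliers rule can fail, one asks whether it holds for most levels. Clarke [6] proved a result of this kind for inequality constraints. Spingarn and Rockafellar [14] did so for smooth programs, using Sard's theorem to discard the levels where the constraints are singular. In our situation $Dg(u)$ is onto, and the failure comes from the low dimension of the sections. We know of no published estimate of the set $\Sigma$ of levels at which this happens.

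In the next section we obtain the following description, for continuous $f$ and $g$ and local solutions at which they are differentiable on sections of dimension $k\geqslant 1$.

| $k$ | the set $\Sigma$ |
|---|---|
| $k\geqslant n+1$ | is empty, by [7] |
| $k=n$ | is countable, and every countable set occurs |
| $k=n-1$ | lies on countably many Lipschitz curves, and can contain a line |
| $k\leqslant n-2$ | can be the whole of $\mathbb R^n$ |

More generally, let $f$ be continuous on lines and $g$ on $r$-dimensional flats. Let the sections have dimension $p$ for $f$ and $q$ for $g$, where $p,q,r\geqslant1$. Theorems 2.1–2.4 show that the largest Hausdorff dimension of $\Sigma$, over all such data and all separable $E$, is

$$
\begin{cases} n-\min\{p,q,n\} & \text{if } q\geqslant n-1 \text{ and } r\geqslant n,\\ n&\text{otherwise.}\end{cases}
$$

Here the empty set has dimension $0$. In the second case $\Sigma=\mathbb R^n$ occurs with a linear objective in finitely many variables. The last section deals with inequality constraints and with the saddle point criteria of [2,7].

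## 2. Lagrange multipliers rule

We write $|\cdot|$ for Euclidean norms. A flat is an affine subspace. Let $J:U\to\mathbb R^m$, $u\in U$ and $k\geqslant1$. We say that

(i) $J$ is *$k$-continuous* if its restriction to $U\cap A$ is continuous for every flat $A$ of dimension at most $k$;

(ii) $J$ is *$k$-differentiable at $u$* if there is a linear mapping $DJ(u):E\to\mathbb R^m$ such that, for every subspace $V$ of dimension at most $k$,
$$J(u+x)-J(u)-DJ(u)x=o(\|x\|)\quad\text{as } x\to0 \text{ in } V;$$

(iii) a level $c$ belongs to $\Sigma_{p,q}(f,g)$ if $(P_c)$ has a local solution $u$ at which $f$ is $p$-differentiable, $g$ is $q$-differentiable, $Dg(u)$ is onto, and $Df(u)$ is not a linear combination of the $Dg_i(u)$.

A *Lipschitz graph of dimension $d$* in $\mathbb R^n$ is a set $\{z+\varphi(z):z\in Z\}$, where $Z$ is a $d$-dimensional subspace and $\varphi:Z\to Z^\perp$ is Lipschitz. For $d=0$ it is a point.

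**Remark 2.1.** If $g$ is $n$-continuous and $p,q\geqslant n+1$, then $\Sigma_{p,q}(f,g)$ is empty. Indeed, [7, Theorem 2.1] applies near $u$, with $X=E$ and any $n$-dimensional $F$ such that $Dg(u)(F)=\mathbb R^n$.

By Kempisty's theorem [12], a separately continuous real function on an open subset of $\mathbb R^N$ is quasicontinuous. We need only this consequence: if such a function is nonpositive on a dense subset, then it is nonpositive everywhere. Our first lemma is a category argument of a familiar kind; compare [5].

**Lemma 2.1.** *Let $1\leqslant k\leqslant N$ and $\varepsilon>0$. Let $\psi$ be a $1$-continuous real function near $0$ in $\mathbb R^N$, with $\psi(0)=0$ and $\psi(x)=o(|x|)$ on every $k$-dimensional subspace. Call a vector $v\neq0$ tame if $\psi(x)\leqslant\varepsilon|x|$ for all small $x$ in some open cone containing $v$. Then the injective linear mappings $L:\mathbb R^k\to\mathbb R^N$ such that $Lz$ is tame for every $z\ne0$ form a dense open set of linear mappings.*

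**Proof.** The tame vectors form an open cone, so openness follows from the compactness of the unit sphere of $\mathbb R^k$.

Let $\mathcal O$ be a nonempty open set of injective mappings. It is the union, over all large $j$, of the sets
$$\mathcal A_j=\{L\in\mathcal O:\ \psi(x)\leqslant\varepsilon|x|\ \text{ for all } x\in L(\mathbb R^k),\ |x|<1/j\}.$$
By Baire's theorem, some $\mathcal A_j$ is dense in a nonempty open set $\mathcal O'\subset\mathcal O$. The cone $\Gamma=\{Lz:L\in\mathcal O',\,z\neq0\}$ is open, and $\psi(x)-\varepsilon|x|\leqslant0$ on a dense subset of $\{x\in\Gamma:|x|<1/j\}$. By Kempisty's theorem the inequality holds on the whole of this set. Hence every $L$ in $\mathcal O'$ has the required property. □

The discrete implicit mapping theorem of [7] produces points on the level $g(u)$ itself. The next lemma produces better points on many neighboring levels instead.

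**Lemma 2.2** (Descent to neighboring levels). *Let $q\geqslant n-1$ and $k=\min\{p,q,n\}$. Assume that*

(i) *$f_0,\dots,f_\ell:U\to\mathbb R$ are $1$-continuous, and $p$-differentiable at $u$;*

(ii) *$g$ is $n$-continuous, and $q$-differentiable at $u$, with $Dg(u)$ onto;*

(iii) *some $v_0$ in $\ker Dg(u)$ satisfies $Df_j(u)v_0<0$ for all $j$.*

*Then for every neighborhood $U'\subset U$ of $u$ there are a $k$-dimensional subspace $W$ of $\mathbb R^n$ and $\eta>0$ with the following property. If*
$$0<|e|<\eta\quad\text{and}\quad \operatorname{dist}(e,W)<\eta|e|, \tag{1}$$
*then some $x$ in $U'$ satisfies $g(x)=g(u)+e$ and $f_j(x)<f_j(u)$ for all $j$.*

**Proof.** *Step 1.* Put $\varepsilon=1/(20n)$, and let $S$ be a linear right inverse of $Dg(u)$. For $\lambda>0$ and small $x=(t,y)$ in $\mathbb R\times\mathbb R^n$, put
$$G(x)=g(u-t\lambda v_0+Sy)-g(u),\qquad F_j(x)=\frac{f_j(u-t\lambda v_0+Sy)-f_j(u)}{\lambda|Df_j(u)v_0|}.$$
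The derivatives of $G$ and $F_j$ at $0$ are $y$ and $t+l_j(y)$, with $l_j$ linear. Fix $\lambda$ so large that $|l_j(y)|\leqslant\varepsilon|y|$ for all $j$ and $y$. Lemma 2.1 applies to
$$\psi(x)=|G(x)-y|+\sum_j|F_j(x)-t-l_j(y)|.$$

For $\sigma$ in $\{-1,1\}^k$, consider the linear mappings $M:\mathbb R^k\to\mathbb R^n$ for which there is $a\in\mathbb R^k$, with $1<\sigma_ia_i<2$ for all $i$, such that $(-a\cdot z,Mz)$ is tame for all $z\neq0$. They form a dense open set, by Lemma 2.1 and projection. Choose $M$ in all these $2^k$ sets, with $\frac12|z|\leqslant|Mz|\leqslant2|z|$ for all $z$, and put $W=M(\mathbb R^k)$.

*Step 2.* Fix $w=Mz\neq0$. Take $\sigma$ with $\sigma_iz_i\geqslant0$ for all $i$, and a corresponding $a$. Then $|z|\leqslant a\cdot z\leqslant2\sqrt n|z|$, so the tame vector $v=(-a\cdot z,w)$ satisfies $2\varepsilon|v|<\frac12|z|$. Thus all small $x=(t,y)$ in some open cone containing $v$ satisfy
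$$\psi(x)\leqslant\varepsilon|x|,\qquad -t>2\varepsilon|x|,\qquad |y|>2\varepsilon|x|.$$
For these $x$ we have $F_j(x)<0$ and $|G(x)-y|\leqslant\frac12|y|$.

Choose a linear functional $\tau$ with $\tau(w)=-a\cdot z$, and put $\gamma(y)=G(\tau(y),y)$. This mapping is continuous near $0$ because $g$ is $n$-continuous. By the above, there are $\delta>0$ and a closed cone $C$, generated by a basis of $\mathbb R^n$ and containing $w$ in its interior, such that
$$F_j(\tau(y),y)<0,\quad |\gamma(y)-y|\leqslant\tfrac12|y|\qquad\forall y\in C,\ 0<|y|\leqslant\delta. \tag{2}$$
We take $\delta$ so small that the corresponding points of $E$ lie in $U'$.

*Step 3.* Choose $\kappa>0$ such that $w$ belongs to the open cone
$$C'=\{e\in C:\operatorname{dist}(e,\partial C)>\kappa|e|\}.$$
The boundary $\partial C$ lies in $n$ subspaces of dimension $n-1\leqslant q$. After decreasing $\delta$, we therefore have $|\gamma(y)-y|\leqslant\frac\kappa2|y|$ for $y\in\partial C$ with $|y|\leqslant\delta$.

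Let $e\in C'$ with $|e|<\delta/2$, and put $C_\delta=\{y\in C:|y|\leqslant\delta\}$. Suppose that $y+s(\gamma(y)-y)=e$ for some $y\in\partial C_\delta$ and $s\in[0,1]$. By (2), $|y|\leqslant2|e|<\delta$. Hence $y\in\partial C$ and $|y-e|\leqslant\frac\kappa2|y|\leqslant\kappa|e|$, which contradicts $e\in C'$.

By homotopy invariance of the Brouwer degree, $\gamma(y)=e$ for some $y$ in $C_\delta$. This $y$ is nonzero, so (2) gives the conclusion for $e$. Finitely many cones $C'$ cover the unit sphere of $W$, and a sufficiently small $\eta$ has the required property. □

**Theorem 2.1.** *Let $E$ be separable, $f$ be $1$-continuous, $g$ be $n$-continuous and $q\geqslant n-1$. Then $\Sigma_{p,q}(f,g)$ is contained in a countable union of Lipschitz graphs of dimension $n-\min\{p,q,n\}$. In particular, it is countable if $p,q\geqslant n$.*

**Proof.** Let $c\in\Sigma_{p,q}(f,g)$, and let $u$ be as in the definition. Since $Df(u)$ does not vanish on $\ker Dg(u)$, Lemma 2.2 applies with $\ell=0$ and $f_0=f$.

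In a fixed countable base of $U$, choose $U'\ni u$ such that $u$ minimizes $f$ on $U'\cap g^{-1}(c)$. Take $W$ and $\eta$ from the lemma. By decreasing $\eta$ and moving $W$ slightly, we may assume that $\eta$ is rational and that $W$ belongs to a fixed countable dense family of subspaces. Thus $\Sigma_{p,q}(f,g)$ is a countable union of sets, on each of which $(U',W,\eta)$ is constant and whose diameter is less than $\eta$.

Let $c\ne c'$ lie in one of these sets, with solutions $u$ and $u'$. Suppose that $e=c'-c$ satisfies (1). Then some $x\in U'$ has $g(x)=c'$ and $f(x)<f(u)$, so $f(u')<f(u)$. But $-e$ also satisfies (1), which gives $f(u)<f(u')$. This contradiction shows that
$$\operatorname{dist}(c'-c,W)\geqslant\eta|c'-c|.$$
The orthogonal projection onto $W^\perp$ is therefore injective on the set, with a Lipschitz inverse. Extending the $W$-component of this inverse to $W^\perp$, we obtain the graph. □

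**Remark 2.2.** The last step is the classical cone criterion for rectifiability [13, Lemma 15.13]. If only global solutions are counted, we can take $U'=U$, and $E$ need not be separable.

We now show that the dimension in Theorem 2.1 is exact. The first example adapts the classical Genocchi–Peano function, which is continuous on lines without being continuous.

**Theorem 2.2.** *Let $E=U=\mathbb R^{n+1}$.*

(i) *If $1\leqslant p\leqslant n$, there are a polynomial $g$ and a continuous, everywhere $p$-differentiable $f$ such that $\Sigma_{p,q}(f,g)$ contains a subspace of dimension $n-p$ for every $q$.*

(ii) *If $n\geqslant2$, there are a linear $f$ and a continuous, everywhere $(n-1)$-differentiable $g$ such that $\Sigma_{p,n-1}(f,g)$ contains a line for every $p$.*

**Proof.** (i) For $(t,y,z)$ in $\mathbb R\times\mathbb R^p\times\mathbb R^{n-p}$, put
$$\zeta=y-(t^2,\dots,t^{p+1}),\qquad g=(\zeta,z),\qquad f=\frac{t|\zeta|^2}{|\zeta|^2+t^{2p+4}},$$
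with $f(0,0,z)=0$. Then $|f|\leqslant|t|$, and $f$ is smooth where $(t,y)\neq0$.

A subspace of dimension at most $p$ satisfies a nontrivial equation $at+b\cdot y=0$. If $b=0$, then $f=t=0$ on it. Otherwise $b\cdot\zeta$ is, on this subspace, a nonzero polynomial in $t$ of degree at most $p+1$. Then $|\zeta|\geqslant\text{const}\,|t|^{p+1}$ for small $t$, and $f-t=O(|t|^3)$.

Hence $f$ is $p$-differentiable at $(0,0,z)$ with derivative $dt$, while $Dg=(dy,dz)$ there. This point solves $(P_{(0,z)})$, because $f=0$ on the feasible set.

(ii) Use coordinates $(t,s,z)$ with $z=(z_2,\dots,z_n)$. Put $\varphi_j(t,s)=t^j+s^{j+1}$ for $2\leqslant j\leqslant n$, and $\zeta=z-\varphi(t,s)$. Let $\theta:\mathbb R\to[0,1]$ be smooth, with $\theta(0)=1$ and $\theta=0$ on $[1,\infty)$. Define
$$f=t,\qquad g=(s-\Delta,\zeta),\qquad \Delta=\begin{cases}(s-t)\,\theta\big(|\zeta|^2e^{1/(s-t)}\big)&\text{if } s>t,\\0&\text{if } s\leqslant t.\end{cases}$$
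Then $g$ is continuous, and smooth off the curve of points $u_c=(c,c,\varphi(c,c))$, $c\in\mathbb R$. Where $\zeta=0$ we have $g_1=\min\{s,t\}$, so $u_c$ solves $(P_{(c,0)})$.

It remains to show that $\Delta$ vanishes near $u_c$ on every flat $A\ni u_c$ of dimension $n-1$. For then $Dg(u_c)=(ds,d\zeta)$, and $dt$ is independent of these functionals.

Let $A$ be given by independent affine equations $l_1=l_2=0$. The polynomials $P_i(t,s)=l_i(t,s,\varphi(t,s))$ are nonconstant and not proportional. Each is irreducible. Indeed, if it is not affine, let $\varphi_j$ be the last component occurring in it, and give $t,s$ the weights $j+1,j$. Its leading form is then a multiple of the irreducible polynomial $t^j+s^{j+1}$.

Hence $P_1$ and $P_2$ have finitely many common zeros. By the Łojasiewicz inequality [4], there is $\nu$ such that $|P_1|+|P_2|\geqslant\text{const}\,\varrho^\nu$ for small $\varrho=|(t-c,s-c)|$. On $A$ we have $|P_i|\leqslant\text{const}\,|\zeta|$. Since $s-t\leqslant2\varrho$, the argument of $\theta$ exceeds $1$ at all points of $A$ near $u_c$ with $s>t$. □

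**Remark 2.3.** Take $p=n$ in (i). Using smooth cutoffs, place copies of this example in a locally finite family of disjoint balls, adding a chosen constant to $g$ in each. The data are smooth away from the centers, where the classical rule applies. Thus every countable subset of $\mathbb R^n$ equals $\Sigma_{n,n}(f,g)$ for some continuous, everywhere $n$-differentiable data.

We turn to the case $q\leqslant n-2$. As in the examples of Whitney [15] and Kaufman [11], a Cantor set with wide gaps will be mapped onto a cube. Its complement will be mapped into a union of grids, and yet the derivative on the Cantor set must be onto. We achieve this by confining the large displacements to thin tubes around a tree, which is placed so as to avoid every subspace of codimension two at small scales.

Fix $m\geqslant3$. The *cubes of order $i$* are the closed dyadic cubes of side $2^{-i}$ in $\mathbb R^m$. Let $Y_i$ be the union of their boundaries. Then $Y=\bigcup_iY_i$ is the set of points having a dyadic rational coordinate. It is meager and has measure zero.

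Put $j(i)=i+\lceil\sqrt i\,\rceil$ and
$$\alpha_i=\begin{cases}\sqrt2\,(i^{-1},i^{-2},\dots,i^{-m})&\text{for even } i,\\ \sqrt2\,(i^{-(m+1)},i^{-2(m+1)},\dots,i^{-m(m+1)})&\text{for odd } i.\end{cases}$$
For a sequence $\omega=(\omega_l)_{l\geqslant1}$ in $\{0,1\}^m$, put
$$c(\omega)=\sum_{l\geqslant1}2^{-l}\omega_l,\qquad Z_i(\omega)=\sum_{l\leqslant j(i)}2^{-l}\omega_l+2^{-i}(\alpha_i+\mathbb Z^m).$$

The points of $Z_i(\omega)$ have irrational coordinates. So each cube of order $i$ contains exactly one of them, its *node*, which is an interior point. Join the node of each cube of order $i$ by segments to the nodes of its $2^m$ subcubes of order $i+1$. Let $T_i(\omega)$ be the closed $2^{-i-\sqrt i}$-neighborhood of the union of these segments. It depends only on the first $j(i+1)$ terms of $\omega$.

**Lemma 2.3.** *Let $W$ be a subspace of $\mathbb R^m$ of dimension at most $m-2$, and $R>0$. There is an integer $i(W,R)$ such that, for every $\omega$,*
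$$c(\omega)+w\notin T_i(\omega)\qquad\forall i\geqslant i(W,R),\ w\in W,\ |w|\leqslant R2^{-i}.$$

**Proof.** Let $\pi:\mathbb R^m\to\mathbb R^2$ be a linear surjection vanishing on $W$. Suppose that $c(\omega)+w\in T_i(\omega)$ with $w\in W$ and $|w|\leqslant R2^{-i}$. Rescale by $y\mapsto2^i(y-c(\omega))$. Then $2^iw$ lies within $O(2^{-\sqrt i})$ of a segment with ends $a+\alpha_i$ and $\frac12(a'+\alpha_{i+1})$, where $a,a'$ belong to a finite subset of $\mathbb Z^m$ depending only on $R$ and $m$.

The image of this segment under $\pi$ has bounded length and passes within $O(2^{-\sqrt i})$ of $0$. Hence, uniformly in $\omega$,
$$\det\big(\pi(a+\alpha_i),\pi(a'+\alpha_{i+1})\big)=O(2^{-\sqrt i}). \tag{3}$$

For fixed $a,a'$, this determinant is a nonzero polynomial in the two vectors $\alpha_i,\alpha_{i+1}$, affine in each. Along either parity of $i$, its monomials are asymptotic to constant multiples of distinct powers $i^{-s-(m+1)t}$, with $0\leqslant s,t\leqslant m$. Its absolute value is therefore at least $\text{const}\;i^{-m(m+2)}$ for large $i$. As there are finitely many pairs $a,a'$, (3) is impossible for large $i$. □

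**Lemma 2.4.** *Let $m\geqslant3$. There are a bounded open set $U\subset\mathbb R^{m+1}\times\mathbb R^m$, a compact set $B\subset U$ and a continuous $g:U\to\mathbb R^m$ such that*

(i) *$g$ is $C^\infty$ on $U\setminus B$;*

(ii) *$g$ is $(m-2)$-differentiable at each point of $B$, with derivative $(x,y)\mapsto y$;*

(iii) *for each $c$ in $[0,1]^m\setminus Y$, the set $g^{-1}(c)$ consists of one point, which lies in $B$.*

**Proof.** Put $i_0=i(\{0\},1)$, so that
$$c(\omega)\notin T_i(\omega)\qquad\forall\omega,\ \forall i\geqslant i_0. \tag{4}$$
In Steps 1 and 2 we fix $\omega$. The objects $N_i,H_i,\rho_i$ are chosen to depend only on its first $j(i)$ terms, and $\Theta_i,K_i$ only on its first $j(i+1)$ terms.

*Step 1. Mappings which omit the nodes.* For $i\geqslant i_0$ we construct sets $N_i=Z_i+(-\theta_i,\theta_i)^m$, where $\theta_i>0$ is so small that $\overline{N_i}\cap Y_i=\emptyset$, and smooth mappings
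$$H_i:\mathbb R^m\to\mathbb R^m\setminus N_i.$$

The points $c(\omega')$, where $\omega'$ shares its first $j(i_0)$ terms with $\omega$, form a closed cube $Q$. By (4), $Q$ misses $Z_{i_0}$. Let $H_{i_0}$ be the identity near $Q$, with values in a slightly larger closed cube missing $Z_{i_0}$. Take $\theta_{i_0}$ small enough.

Suppose that $N_i$ and $H_i$ are given, and consider a cube of order $i$. Choose $2^m$ points of $N_i$ very close to its node, and join them to the nodes of the $2^m$ subcubes, one to each. Since $m\geqslant3$, a generic choice makes these segments pairwise disjoint. They lie in the interior of the cube and in the interior of $T_i$.

There is a diffeomorphism, supported in small disjoint neighborhoods of the segments, which moves each chosen point to the corresponding node. Repeating it periodically, we get a diffeomorphism $\Theta_i$ of $\mathbb R^m$ with these properties:

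- it preserves each cube of order $i$;
- it is the identity on $Y_i$ and outside $T_i$;
- $Z_{i+1}\subset\Theta_i(N_i)$.

By periodicity we can choose $\theta_{i+1}$ with $N_{i+1}\subset\Theta_i(N_i)$. Put $H_{i+1}=\Theta_i\circ H_i$.

*Step 2. Mappings into the grids.* Define $\rho_i:\mathbb R^m\to\mathbb R^m$ coordinate by coordinate. Let $[a,b]$ be a dyadic interval of length $2^{-i}$, and let $\zeta$ be the relevant coordinate of the nodes in it. Use a smooth nondecreasing function equal to $a$ on $[a,\zeta-\theta_i]$ and to $b$ on $[\zeta+\theta_i,b]$.

Then $\rho_i$ is smooth and preserves each cube of order $i$. If $v\notin N_i$, some coordinate of $v$ is at distance at least $\theta_i$ from that of the node, and $\rho_i$ moves it away from the node to an end of its interval. So $\rho_i(v)\in Y_i$, and the segment from $v$ to $\rho_i(v)$ misses $N_i$.

For $v=H_i(y)$ and $0\leqslant s\leqslant1$, consider the two paths
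$$(1-s)\rho_i(v)+s\rho_{i+1}(\rho_i(v)),\qquad \rho_{i+1}\big(\Theta_i((1-s)\rho_i(v)+sv)\big).$$
The first stays in $Y_i$, because $\rho_{i+1}$ fixes every coordinate lying in $2^{-i}\mathbb Z$. The second stays in $Y_{i+1}$, because $\Theta_i(\mathbb R^m\setminus N_i)$ misses $N_{i+1}$. The first ends where the second begins, because $\Theta_i$ is the identity on $Y_i$.

Joining them with a parametrization which is stationary near the junction, we obtain a smooth mapping $K_i:[0,1]\times\mathbb R^m\to Y$ with
$$K_i(0,\cdot)=\rho_i\circ H_i,\qquad K_i(1,\cdot)=\rho_{i+1}\circ H_{i+1}. \tag{5}$$
Moreover, $K_i(s,y)$ lies in every cube of order $i$ containing $H_i(y)$.

*Step 3. The Cantor set.* Put $D=2^{2m+1}$ and $\beta=(2m+1)/(2m+2)$. Cut $\omega$ into blocks of $2m+2$ terms, and read the $l$-th block as $m+1$ integers of $2m$ binary digits each. Double these integers and use them as the $l$-th digits, in base $D$, of the coordinates of a point $\xi(\omega)\in[0,1]^{m+1}$.

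All digits are even. So if $\omega$ and $\omega'$ differ among their first $j$ terms, then
$$|\xi(\omega)-\xi(\omega')|\geqslant D^{-\lceil j/(2m+2)\rceil}\geqslant D^{-1}2^{-\beta j}.$$
Let $B$ be the compact set of all points $b(\omega)=(\xi(\omega),c(\omega))$, and put $\delta_i=(2D)^{-1}2^{-\beta j(i+1)}$. The numbers $\delta_i$ decrease strictly to $0$, and $2^{-i}=o(\delta_i)$ because $\beta<1$. Furthermore,
$$|b(\omega)-b(\omega')|<2\delta_i\ \Longrightarrow\ \omega_l=\omega'_l\quad\forall l\leqslant j(i+1). \tag{6}$$

*Step 4. The mapping $g$.* Write $u=(x,y)$ and $d(u)=\operatorname{dist}(u,B)$, and put $U=\{d<\delta_{i_0}\}$. Let $\chi_i$ be a smooth function with values in $[0,1]$, equal to $1$ near $\{d\leqslant\delta_{i+1}\}$ and to $0$ near $\{d\geqslant\delta_i\}$. Put $g(u)=y$ on $B$, and
$$g(u)=K_i^{\omega}(\chi_i(u),y)\qquad\text{if }\ \delta_{i+1}\leqslant d(u)<\delta_i,$$
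where $\omega$ is any sequence with $|u-b(\omega)|<\delta_i$.

By (6), $K_i^\omega$ does not depend on this choice, and it is locally independent of $u$. By (5), neighboring formulas agree near $\{d=\delta_{i+1}\}$. This proves (i). Since $g(U\setminus B)\subset Y$, and each $c$ in $[0,1]^m\setminus Y$ equals $c(\omega)$ for exactly one $\omega$, we also have (iii).

*Step 5. Behavior on $B$.* Fix $b=b(\omega)$ and $I\geqslant i_0$. Suppose that $u=(x,y)$ satisfies
$$|u-b|<\delta_I,\qquad H^\omega_{i_0}(y)=y,\qquad y\notin T_l(\omega)\quad\text{for } i_0\leqslant l<I. \tag{7}$$
We claim that
$$|g(u)-y|\leqslant\sqrt m\,2^{-I}. \tag{8}$$

This is clear on $B$. Otherwise $g(u)$ is defined by some $i\geqslant I$ and some $\omega'$. By (6), $\omega'$ shares its first $j(I+1)$ terms with $\omega$. Hence (7) gives $H_I^{\omega'}(y)=y$. All later mappings and paths preserve the cubes of order $I$, and (8) follows.

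For fixed $I$, (4) shows that (7) holds near $b$. Thus $g$ is continuous at $b$.

Let $V$ be a subspace of dimension at most $m-2$, let $W$ be its image under $(x,y)\mapsto y$, and fix $R>0$. Take $u\in b+V$ with $\varrho=|u-b|>0$ small, and define $I$ by $2^{-I}\leqslant\varrho/R<2^{1-I}$. Since $2^{-I}=o(\delta_I)$, we have $\varrho<\delta_I$.

For $l<I$ we have $|y-c(\omega)|\leqslant R2^{-l}$. So Lemma 2.3 gives $y\notin T_l(\omega)$ when $i(W,R)\leqslant l<I$. The finitely many remaining conditions in (7) hold for small $\varrho$. By (8), $|g(u)-y|\leqslant\sqrt m\,\varrho/R$. As $R$ is arbitrary, (ii) follows. □

To reach every level we use one more observation. Let $\mathbf 1=(1,\dots,1)$ and $c\in\mathbb R^m$, where now $m\geqslant1$ is arbitrary. A given coordinate of $c-l\sqrt2\,\mathbf 1$ is rational for at most one integer $l$. Hence
$$c-l\sqrt2\,\mathbf 1\notin Y\quad\text{for some } l\in\{0,\dots,m\}. \tag{9}$$

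**Theorem 2.3.** *Let $1\leqslant q\leqslant n-2$. There is a continuous, everywhere $q$-differentiable mapping $g:\mathbb R^{n+q+3}\to\mathbb R^n$ such that, for every $c\in\mathbb R^n$, the set $g^{-1}(c)$ has an isolated point at which $Dg$ is the projection onto the last $n$ coordinates. Consequently, for $f(x)=x_1$ and every $p$,*
$$\Sigma_{p,q}(f,g)=\mathbb R^n.$$

**Proof.** Put $m=q+2$, and let $g_0:U\to\mathbb R^m$ be given by Lemma 2.4. Enumerate as $a_1,a_2,\dots$ the vectors $z+l\sqrt2\,\mathbf 1$ with $z\in\mathbb Z^m$ and $0\leqslant l\leqslant m$. By (9), the sets $a_\nu+([0,1]^m\setminus Y)$ cover $\mathbb R^m$.

Take a locally finite family of disjoint translates $u_\nu+U$, and a smooth $\chi$ with compact support in $U$ which equals $1$ near $B$. Put
$$\tilde g(u)=\chi(u-u_\nu)\big(g_0(u-u_\nu)+a_\nu\big)\quad\text{on } u_\nu+U,$$
and $\tilde g=0$ elsewhere. Then $g(u,z)=(\tilde g(u),z)$, defined on $\mathbb R^{2m+1}\times\mathbb R^{n-m}$, has the stated properties. An isolated feasible point is a local solution, and $dx_1$ is independent of the last $n$ coordinate functionals. □

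**Remark 2.4.** Thus, with $(n-2)$-dimensional sections, the conclusion of the discrete implicit mapping theorem [7, Lemma 2.1] can fail on every level. We do not claim that $n+q+3$ is the least possible number of variables.

The continuity assumption on $g$ in Theorem 2.1 cannot be lowered either.

**Theorem 2.4.** *Let $n\geqslant2$. There is an $(n-1)$-continuous mapping $g:\mathbb R\times\mathbb R^n\to\mathbb R^n$ such that every set $g^{-1}(c)$ has an isolated point at which $g$ is Fréchet differentiable, with derivative $(x,y)\mapsto y$. Consequently $\Sigma_{p,q}(f,g)=\mathbb R^n$ for $f(x,y)=x$ and all $p,q$.*

**Proof.** *Step 1.* For $s>0$, consider the two choices
$$\gamma(s)=(s^2,\dots,s^n),\quad w(s)=s^{n+1};\qquad\qquad \gamma(s)=(s^{a_2},\dots,s^{a_n}),\quad w(s)=e^{-1/s},$$
where $1,a_2,\dots,a_n$ are positive and linearly independent over $\mathbb Q$. Put $\gamma(s)=0$ for $s\leqslant0$. For $y=(s,y')$ in $Q=[-1,1]^n$, define
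$$\beta=\min\{1,2-2|y|_\infty\},\qquad \zeta=y'-\beta\gamma(s),\qquad \sigma(y)=\big(s-\beta(1-\chi),\ \zeta\big),$$
where $\chi=\max\{0,1-|\zeta|/w(s)\}$ for $s>0$, and $\chi=0$ for $s\leqslant0$.

If $\zeta=0$, the first coordinate of $\sigma$ is positive for $s>0$ and negative for $s\leqslant0$. So $\sigma/|\sigma|_\infty$ is defined on $Q$. It maps $Q$ to $\partial Q$, fixes $\partial Q$, and is continuous except at $0$.

Let $P$ be a nonzero polynomial, assumed affine in the first choice. For small $s>0$, $|P(s,\gamma(s))|$ is bounded below by a power of $s$, up to a constant, and $w(s)$ is of smaller order. Hence $\chi=0$ near $0$ on $\{P=0\}$, and $\sigma$ is continuous on $Q\cap\{P=0\}$.

Transfer the two mappings $\sigma/|\sigma|_\infty$ to each cube of order $i$ in $\mathbb R^n$. We obtain mappings $A_i,R_i:\mathbb R^n\to Y_i$ which fix $Y_i$ and preserve these cubes. The mapping $A_i$ is semialgebraic on each cube and continuous on every affine hyperplane. The mapping $R_i$ is continuous on the zero set of every nonzero polynomial.

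*Step 2.* For $|x|<1$, put $G(0,y)=y$ and
$$G(x,y)=R_{i+1}\big((1-t)A_i(y)+tA_{i+1}(y)\big)\quad\text{if } x^2=(1-t)2^{-i}+t2^{-i-1},\ 0\leqslant t\leqslant1.$$
The values at $t=0$ and $t=1$ are $A_i(y)$ and $A_{i+1}(y)$, so the formulas agree. Also $|G(x,y)-y|\leqslant2\sqrt n\,x^2$, so $G$ is Fréchet differentiable at every point $(0,y)$.

A flat of dimension at most $n-1$ projects into an affine hyperplane of the $y$-space. Intersect the flat with a closed box and with the region where one formula applies. On this set the argument of $R_{i+1}$ is continuous and semialgebraic. Semialgebraic mappings do not increase dimension, and a semialgebraic subset of $\mathbb R^n$ of dimension less than $n$ lies in the zero set of a nonzero polynomial [4, Section 2.8]. Thus $G$ is $(n-1)$-continuous.

For $c\notin Y$ we have $G^{-1}(c)=\{(0,c)\}$. Let $\theta$ be smooth, compactly supported in $(-1,1)$ and equal to $1$ near $0$. By (9), the mapping
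$$g(x,y)=\sum_{l=0}^n\theta(x-2l)\big(G(x-2l,y)+l\sqrt2\,\mathbf 1\big),$$
with each term extended by zero, has the required properties. □

## 3. Applications in programming problems

In this section $E$ is separable, the real functions $f,h_1,\dots,h_\ell$ are $1$-continuous on $U$, and $g:U\to\mathbb R^n$ is $n$-continuous.

### Problem 1: Nonlinear programming problem

We add inequality constraints, whose right-hand sides stay fixed:
$$(Q_c)\qquad\min f(x)\quad\text{s.t.}\quad g(x)=c,\quad h_j(x)\leqslant0\quad\forall j\in\{1,\dots,\ell\}.$$
Call a local solution $u$ *admissible* if $f,h_1,\dots,h_\ell$ are $p$-differentiable and $g$ is $q$-differentiable at $u$. Call it *qualified* if $Dg(u)$ is onto and some $v\in\ker Dg(u)$ satisfies $Dh_j(u)v<0$ whenever $h_j(u)=0$.

**Theorem 3.1.** *Let $q\geqslant n-1$. There is a countable union $\Sigma$ of Lipschitz graphs of dimension $n-\min\{p,q,n\}$ with the following property. If $c\notin\Sigma$ and $u$ is an admissible local solution of $(Q_c)$, then there are $\lambda_0,\dots,\lambda_\ell\geqslant0$ and $\mu\in\mathbb R^n$, not all zero, such that*
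$$\lambda_0Df(u)+\sum_{j=1}^\ell\lambda_jDh_j(u)+\mu\cdot Dg(u)=0,\qquad\lambda_jh_j(u)=0\quad\forall j\geqslant1.$$
*If $u$ is qualified, we can take $\lambda_0=1$.*

**Proof.** Suppose that an admissible local solution $u$ has no such multipliers. Then $Dg(u)$ is onto. By Gordan's alternative on $\ker Dg(u)$, this kernel contains $v_0$ with $Df(u)v_0<0$ and $Dh_j(u)v_0<0$ for all active $j$.

For each inactive $j$, choose a continuous linear functional $l_j$ with $(Dh_j(u)+l_j)v_0<0$. Apply Lemma 2.2 to $f$, the active $h_j$, and the functions $h_j+l_j$ for inactive $j$. Use any neighborhood of $u$ so small that $h_j(u)-l_j(x-u)<0$ on it for all inactive $j$.

The points $x$ given by the lemma satisfy $g(x)=c+e$, $f(x)<f(u)$ and all the inequality constraints. The comparison of two levels in the proof of Theorem 2.1 therefore applies without change, and it yields $\Sigma$.

Finally, let $u$ be qualified and suppose that $\lambda_0=0$. Evaluation at $v$ gives $\lambda_j=0$ for all $j$. Then $\mu=0$ since $Dg(u)$ is onto, a contradiction. □

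**Remark 3.1.** Theorem 2.2 of [7] also states that all inequality constraints are active and have nonzero multipliers. That part fails even for smooth data, as $\min x^2$ subject to $x-1\leqslant0$ shows. We have not used it.

### Problem 2: Saddle points of the incomplete Lagrange function

Following [2,7], split $\{1,\dots,\ell\}$ into $J$ and $K$, and put
$$S_K=\{x\in U:h_j(x)\leqslant0\ \forall j\in K\},\qquad L_c(x,\lambda,\mu)=f(x)+\sum_{j\in J}\lambda_jh_j(x)+\mu\cdot(g(x)-c).$$
A triple $(u,\bar\lambda,\bar\mu)$ with $u\in S_K$ and $\bar\lambda\geqslant0$ is a *saddle point* if
$$L_c(u,\lambda,\mu)\leqslant L_c(u,\bar\lambda,\bar\mu)\leqslant L_c(x,\bar\lambda,\bar\mu)\qquad\forall x\in S_K,\ \lambda\geqslant0,\ \mu\in\mathbb R^n.$$

Fix $\eta:U\to E$. A function $\phi$ is *pseudo-invex* at $u$ if $D\phi(u)\eta(x)\geqslant0$ implies $\phi(x)\geqslant\phi(u)$. It is *quasi-invex* at $u$ if $\phi(x)\leqslant\phi(u)$ implies $D\phi(u)\eta(x)\leqslant0$. We consider the following condition.

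(A) For some $\eta$, and for all $\lambda\geqslant0$ and $\mu$, the function $L_c(\cdot,\lambda,\mu)$ is pseudo-invex and $\sum_{j\in K}\lambda_jh_j$ is quasi-invex at $u$.

**Theorem 3.2.**

(i) *Let $q\geqslant n-1$, and let $c$ lie outside the set $\Sigma$ of Theorem 3.1. Every admissible, qualified local solution of $(Q_c)$ satisfying* (A) *is the first component of a saddle point.*

(ii) *Let $n\geqslant3$ and $\ell=0$. There are a linear $f$ and a continuous, everywhere $(n-2)$-differentiable $g$ on an open subset of $\mathbb R^{2n+1}$ with the following property. For almost every $c\in[0,1]^n$, the problem $(Q_c)$ has a unique global solution, which is qualified and satisfies* (A), *but $L_c$ has no saddle point.*

**Proof.** (i) We use the argument of [2]. Take multipliers $\bar\lambda,\bar\mu$ from Theorem 3.1 with $\lambda_0=1$. For $x\in S_K$, quasi-invexity and complementarity give $\sum_{j\in K}\bar\lambda_jDh_j(u)\eta(x)\leqslant0$. So the derivative of $L_c(\cdot,\bar\lambda,\bar\mu)$ at $u$ is nonnegative on $\eta(x)$, and pseudo-invexity gives the right-hand inequality. The left-hand one follows from $L_c(u,\lambda,\mu)\leqslant f(u)=L_c(u,\bar\lambda,\bar\mu)$.

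(ii) Take $g$ from Lemma 2.4 with $m=n$, and let $f$ be the first coordinate. For $c\in[0,1]^n\setminus Y$ there is exactly one feasible point $u$, and the derivative of $\Phi=(f,g)$ at $u$ maps onto $\mathbb R^{n+1}$. Choosing $\eta(x)$ with $D\Phi(u)\eta(x)=\Phi(x)-\Phi(u)$, we obtain (A).

The first component of a saddle point is feasible, so it would be $u$. It would minimize $f+\bar\mu\cdot g$ on the open set $U$. This gives $Df(u)+\bar\mu\cdot Dg(u)=0$, which contradicts the surjectivity of $D\Phi(u)$. □
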